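# A probability flow view of nonlinear, higher-order and multi-sample gradient estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

Parmas and Sugiyama (2021) characterized the unbiased estimators of the gradient of an expectation that use one sample and are linear in the value and gradient of the integrand. We extend the characterization to measurable nonlinear estimators that use derivatives up to any order $k$ at any number of coupled or adaptively chosen samples. We assume integrability and a sharp bound on the weight given to nearly coincident samples. Up to relabeling the samples, an estimator is then unbiased exactly when it consists of the likelihood ratio term, baselines and divergences of probability flows. For independent samples in $\mathbb R^d$ and square-integrable estimators, we show that leave-one-out flow control variates give all unbiased estimators if and only if $d\ge 4k$. Below this dimension we construct unbiased estimators that have no flow representation.

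## 1 INTRODUCTION

The two standard Monte Carlo estimators of $\frac{\mathrm d}{\mathrm d\theta}\mathbb E_{p(x;\theta)}[\phi(x)]$ use different information about $\phi$. The likelihood ratio (LR) estimator uses its values (Glynn, 1990; Williams, 1992). The reparameterization (RP) estimator uses its gradient (Kingma and Welling, 2014; Rezende et al., 2014).

Parmas and Sugiyama (2021, Thm. 3) placed both in one family. Write $\dot p=\partial p/\partial\theta$ and let $x\sim q$. Under regularity and decay conditions, they proved that every unbiased estimator of the *product form* $v(x)\cdot\nabla\phi(x)+\psi(x)\phi(x)$ equals

$$
\frac1q\Big[\dot p\,\phi+\nabla\cdot(pu)\,\phi+pu\cdot\nabla\phi\Big] \tag{1}
$$

for a vector field $u$. They noted that coupled samples and second derivatives fall outside this result. So does every estimator that is nonlinear in the observations.

We determine which further estimators appear when these three restrictions are dropped together. The answer has three parts.

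(i) After symmetrization, an unbiased estimator stays unbiased when each sample is evaluated on a *different* integrand. This needs a condition on nearly coincident samples, and our condition is sharp (Sec. 3).

(ii) This decoupling property is equivalent to a representation by probability flows. The result is our main characterization, Thm. 3.

(iii) For independent samples, the flows can be taken in leave-one-out form (Thm. 5).

As an example, take $n$ independent samples from a bounded positive density $\rho$ on $\mathbb R^d$, with $d\ge4$, and observe values and gradients. Under the finite-variance condition (A3) below, the unbiased estimators that are symmetric in the samples are, up to null sets, exactly

$$
\frac1n\sum_{i=1}^n\frac{\dot p(x_i)\phi(x_i)+c_i(x_i)+(\nabla_x\!\cdot A_i)(x_i,\phi(x_i))+(\partial_yA_i)(x_i,\phi(x_i))\cdot\nabla\phi(x_i)}{\rho(x_i)}. \tag{2}
$$

Here $\int c_i\,\mathrm dx=0$. Both $c_i(x)$ and the vector field $A_i(x,y)$ may depend on everything observed at the other samples. Eq. (1) is the case $n=1$, $c=0$, $A(x,y)=y\,p(x)u(x)$. For $n\ge2$ and $d\le3$, the list (2) is incomplete.

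## 2 PRELIMINARIES

Sec. 2.1 defines the estimators and Sec. 2.2 lists the assumptions. Sec. 2.3 discusses earlier work. Sec. 2.4 introduces the smoothing used to handle discontinuous estimators.

### 2.1 Setup

Let $\Phi$ be the space of bounded smooth functions on $\mathbb R^d$ all of whose derivatives are bounded. Fix one scalar parameter $\theta$ and assume $\dot p\in L^1$. The target is

$$\ell(\phi)=\int\dot p\,\phi\,\mathrm dx .$$

Fix $k\ge0$. Evaluating $\phi$ at $x$ returns

$$j\phi(x)=(\partial^\alpha\phi(x))_{|\alpha|\le k},$$

a point of a Euclidean space $Z$. For $z\in Z$, we write $y=z_0$ for the function value. If $k=1$, we write $z=(y,\xi)$. The open ball of radius $R$ in $Z$ is $B_R$.

A batch is $\mathbf x=(x_1,\dots,x_n)$, and its data are $\mathbf z\in Z^n$. For a function $F(\mathbf x,\mathbf z)$ and a tuple $\boldsymbol\phi\in\Phi^n$, put

$$F[\boldsymbol\phi](\mathbf x)=F\big(\mathbf x,j\phi_1(x_1),\dots,j\phi_n(x_n)\big).$$

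A single function $\phi$ stands for the tuple $(\phi,\dots,\phi)$.

**Problem statement.** *The batch has law $q[\phi]\,\mathrm d\lambda$, where $q(\mathbf x,\mathbf z)\ge0$ is Borel and $\lambda$ is a $\sigma$-finite, permutation-invariant Borel measure. Find all Borel functions $E(\mathbf x,\mathbf z)$ for which $E[\phi]$ has expectation $\ell(\phi)$.*

Every fixed coupling of the samples is allowed, including singular ones such as antithetic pairs: take $\lambda$ to be the sum of its permuted copies. Adaptive sampling with conditional densities is also allowed: take $\lambda$ to be Lebesgue measure and $q$ the product of those densities.

### 2.2 Integral Expressions and Assumptions

Let permutations $\pi$ act on the pairs $w_i=(x_i,z_i)$, and define

$$
L=\frac1{n!}\sum_\pi(qE)\circ\pi,\qquad J(\boldsymbol\phi)=\int L[\boldsymbol\phi]\,\mathrm d\lambda. \tag{3}
$$

The expectation of the estimator is $J(\phi)$. Unbiasedness therefore places no constraint on $qE-L$, and the task is to characterize $L$. For independent samples from $\rho$, the function $L/\rho^{\otimes n}$ is the estimator averaged over the orderings of the batch.

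For each $R$, let $M_R(\mathbf x)$ be a symmetric Borel function such that $|qE|\le M_R$ whenever $\mathbf z\in B_R^n$. Put $\Delta_\epsilon=\{\mathbf x:|x_1-x_2|\le\epsilon\}$. Each assumption below is required for all $R$.

**(A1)** $\int M_R\,\mathrm d\lambda<\infty$.

**(A2)** $\int_{\Delta_\epsilon}M_R\,\mathrm d\lambda=o(\epsilon^{2k})$ as $\epsilon\to0$. This condition is void if $n=1$.

**(A2′)** $\lambda$ is Lebesgue measure and $L\in C^{2k+2}$. The derivatives of $L$ up to that order are bounded by $M_R$ for $\mathbf z\in B_R^n$.

**(A3)** $\lambda$ is Lebesgue measure, and there is a positive probability density $\rho$ with $\int\dot p^2/\rho<\infty$ and $\int M_R^2/\rho^{\otimes n}<\infty$.

We always assume (A1). Conditions (A2) and (A2′) are alternatives, and the second covers smooth estimators in every dimension. For independent samples from $\rho$, condition (A3) says that $E$ and the LR estimator have square-integrable bounds on bounded sets of data.

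Condition (A3) implies (A1). If $\rho$ is bounded, the Cauchy–Schwarz inequality also gives

$$
\int_{\Delta_\epsilon}M_R\le\Big(\int_{\Delta_\epsilon}\frac{M_R^2}{\rho^{\otimes n}}\Big)^{1/2}\Big(\int_{\Delta_\epsilon}\rho^{\otimes n}\Big)^{1/2}=o(\epsilon^{d/2}). \tag{4}
$$

Thus (A2) is then automatic for $d\ge4k$. The same argument gives (A2) for a fixed coupling, provided $E$ has square-integrable bounds, the samples are almost surely distinct, and $\Pr(|x_i-x_j|\le\epsilon)=O(\epsilon^{4k})$ for $i\ne j$. Antithetic Gaussian pairs with $d\ge4k$ are an example.

### 2.3 Prior Work on Characterizing Unbiased Estimators

**Probability flows:** Jankowiak and Obermeyer (2018) described pathwise estimators through the transport equation. Parmas and Sugiyama (2021) proved that (1) exhausts the product form. Leave-one-out baselines and control variates are established constructions (Kool et al., 2019; Titsias and Shi, 2022; Shi et al., 2022). Our concern is the converse question of whether all unbiased estimators arise in this way.

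**Null Lagrangians:** A smooth local integrand whose integral does not depend on $\phi$ is a total divergence (Olver, 1993, Ch. 4). For one sample and smooth $L$, our representation is a version of this classical fact, and App. B adapts its homotopy proof.

Thieme (2020) treated smooth integrands that depend on two points. Elbau (2011) studied two-point integrands without derivatives, and passed from one function to two by interleaving them on a checkerboard. Separating multi-point functionals by varying $\phi$ at distinct points is also familiar in field theory (Fredenhagen and Rejzner, 2013). Here we have both derivatives and rough weights. Interleaving makes the derivatives large, while roughness prevents extending an identity to the diagonal by continuity. Thm. 2 shows that this obstruction is real.

**Unbiased estimators of zero:** Halmos (1946) and Hoeffding (1977) determined the symmetric unbiased estimators of zero for rich convex families of distributions. Under finitely many moment constraints, Hoeffding's answer has leave-one-out form. Spiess (2025) proved a leave-one-out characterization for treatment effects in finite populations. These results are the models for Thm. 5. They do not apply directly, because the laws of $(x,j\phi(x))$ live on graphs and do not form a convex family.

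### 2.4 Smoothing in the Space of Integrands

One can alter $E$ on the graph of a single integrand, which is a null set. An almost-everywhere formula for $L$ should therefore correspond to unbiasedness for almost every $\phi$. We define this notion by finite-dimensional perturbations, following Hunt et al. (1992).

Choose $\tau>0$ such that $\lambda\{x_i-x_j\in\tau\mathbb Z^d\setminus\{0\}\}=0$ for $i\ne j$. By $\sigma$-finiteness, only countably many $\tau$ are excluded. Let $\mathcal T$ be the space of real trigonometric polynomials with period $\tau$ and degree at most $n(k+1)$ in each coordinate. Give it the $L^2$ norm over one period.

If $x_1,\dots,x_n$ are distinct modulo $\tau\mathbb Z^d$, then the map $\zeta\mapsto(j\zeta(x_i))_i$ sends $\mathcal T$ onto $Z^n$. To see this, rescale to $\tau=2\pi$ and consider

$$
\prod_{r=1}^d\sin^{\alpha_r}(x^r-x_i^r)\ \prod_{j\ne i}\Big(\sum_{r=1}^d\big(1-\cos(x^r-x_j^r)\big)\Big)^{k+1},\qquad|\alpha|\le k.
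$$

This function has zero data at each $x_j$ with $j\neq i$. Its leading Taylor term at $x_i$ is a nonzero multiple of $(x-x_i)^\alpha$.

**Definition 1.** A property holds for *almost every* $\phi$ if, for each $\phi\in\Phi$, it holds at $\phi+\zeta$ for Lebesgue-almost every $\zeta\in\mathcal T$. For tuples, use $\mathcal T^n$. An estimator is *unbiased* if $J(\phi)=\ell(\phi)$ for almost every $\phi$.

This requirement is weaker than unbiasedness for every $\phi$, so our necessity statements also hold under the usual definition. If $L$ is continuous in $\mathbf z$, then $J$ is continuous along $\mathcal T^n$ by (A1). In that case "almost every" can be replaced by "every" in all identities for $J$.

Call a Borel function $F(\mathbf x,\mathbf z)$ a *field* if, for all $R$,

$$\|F\|_R=\int\|F(\mathbf x,\cdot)\|_{L^2(B_R^n)}\,\mathrm d\lambda<\infty .$$

By (A1), $L$ is a field.

Translations act orthogonally on $\mathcal T$. Hence the map $\zeta\mapsto j\zeta(x)$ sends Lebesgue measure on a centered ball to a bounded, compactly supported density that does not depend on $x$. It follows that, for each $\boldsymbol\phi$ and bounded $\mathcal B\subset\mathcal T^n$, there are $C$ and $R$ such that all fields satisfy

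$$
\int_{\mathcal B}\int\big|F[\boldsymbol\phi+\boldsymbol\zeta]\big|\,\mathrm d\lambda\,\mathrm d\boldsymbol\zeta\le C\|F\|_R. \tag{5}
$$

Under the symbol $\mathbb E_\zeta$, the functions $\zeta,\zeta_1,\dots,\zeta_n$ are drawn independently from a fixed smooth, radial, compactly supported density on $\mathcal T$. Then $j\zeta(x)$ has an even density $m\in C_c^\infty(Z)$ that does not depend on $x$.

Let $m_\delta$ be the density of $\delta\,j\zeta(x)$, and let $F^\delta$ be the convolution of $F$ with $m_\delta^{\otimes n}$ in $\mathbf z$. Then

$$F^\delta[\boldsymbol\phi]=\mathbb E_\zeta F[\boldsymbol\phi+\delta\boldsymbol\zeta],\qquad \|F^\delta-F\|_R\to0\quad(\delta\to0).$$

On each $B_R^n$, every $\mathbf z$-derivative of $F^\delta$ is bounded by a $\lambda$-integrable function of $\mathbf x$. This justifies differentiating under the integral sign below.

## 3 A DECOUPLING VIEW OF UNBIASEDNESS

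Call an estimator *decoupled* if, for almost every tuple,

$$
J(\phi_1,\dots,\phi_n)=\frac1n\sum_{i=1}^n\ell(\phi_i). \tag{6}
$$

This appears stronger than unbiasedness. An estimator might exploit the fact that nearby observations come from the same smooth function.

**Theorem 1 (Decoupling).** *Assume (A1), and either (A2) or (A2′). An estimator is unbiased if and only if it is decoupled.*

*Proof.* See App. A.1. ∎

The exponent in (A2) arises as follows. Perturbations of $\phi$ on disjoint sets can be made independently. A general perturbation can be cut into pieces of width $\epsilon$, but their $k$-th derivatives then have size $\epsilon^{-k}$. To keep the data bounded, we apply each piece in $\epsilon^{-k}$ small steps. For two samples this produces $\epsilon^{-2k}$ pairs of steps, and only batches near the diagonal contribute to them. The next theorem shows that this count cannot be improved.

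**Theorem 2 (Sharpness).** *Let $k\ge1$ and $0\ne\eta\in C_c^\infty(\mathbb R^d)$. Let $\rho$ be a continuous positive density with $\int\dot p^2/\rho<\infty$. In each case below there is an estimator, based on independent samples from $\rho$ and quadratic in $\mathbf z$, such that all tuples satisfy*

$$
J(\boldsymbol\phi)=\frac1n\sum_i\ell(\phi_i)+\frac1{2n(n-1)}\sum_{i\ne j}\int\eta^2(\phi_i-\phi_j)^2\,\mathrm dx. \tag{7}
$$

*It is therefore unbiased for every $\phi$, but not decoupled.*

*(a) If $d<4k$ and $n\ge2$, it can be chosen to satisfy (A3).*

*(b) If $n=2$ and $d$ is arbitrary, it can be chosen to satisfy (A1) and $\int_{\Delta_\epsilon}M_R=O(\epsilon^{2k})$.*

*Proof.* See App. A.2. ∎

## 4 A PROBABILITY FLOW VIEW OF GENERAL ESTIMATORS

For $S\subset[n]=\{1,\dots,n\}$, write $x_S=(x_i)_{i\in S}$, and similarly $z_S$. Let $\beta=(\beta_i)_{i\in S}$ range over the tuples of multi-indices with $|\beta_i|\le k$.

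**Definition 2.** A field $F$ has *flow form with source* $g\in L^1(\mathbb R^d)$ if there are fields $A_{S,\beta}(\mathbf x,z_S)$ with two properties. First, $F=\sum_SA_{S,0}$ almost everywhere. Second, for almost every tuple, every $S$ and every smooth compactly supported $\chi(x_S)$,

$$
\sum_\beta\int\partial^\beta\chi(x_S)\,A_{S,\beta}[\boldsymbol\phi]\,\mathrm d\lambda=
\begin{cases}\int\chi\,g\,\phi_i\,\mathrm dx,&S=\{i\},\\[2pt]0,&\text{otherwise.}\end{cases} \tag{8}
$$

For $S=\emptyset$, this means $\int A_{\emptyset,0}\,\mathrm d\lambda=0$.

Eq. (8) is a continuity equation in weak form. The term $A_{S,0}$ uses only the observations in $S$. Any part of it that integrates to zero over the remaining sample positions is a baseline. Its marginal on $x_S$ is a sum of derivatives of the fluxes $A_{S,\beta}$, $\beta\ne0$, together with the term $g\phi_i$ when $S=\{i\}$.

**Theorem 3 (Probability flows characterize the unbiased estimators).** *Let $d,n\ge1$ and $k\ge0$, and assume (A1). Then $L$ has flow form with source $\dot p/n$ if and only if the estimator is decoupled. Consequently, under (A2) or (A2′),*

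$$E\text{ is unbiased}\iff L\text{ has flow form with source }\dot p/n .$$

*For every $d\ge1$ and $k\ge1$, this equivalence fails for $n=2$ if $o(\epsilon^{2k})$ in (A2) is weakened to $O(\epsilon^{2k})$.*

*Proof.* The first claim is Lemma 7 in App. B.1. The others follow from Thms. 1 and 2(b). ∎

**One sample:** A *flow control variate* is a one-sample field $N(x,z)$, with respect to Lebesgue measure, that has flow form with source $0$. We keep the same space $\mathcal T$ in this definition. After absorbing signs, the condition says that for almost every $\phi$,

$$
N[\phi]=c+\sum_{1\le|\beta|\le k}\partial^\beta\big(A_\beta[\phi]\big)
$$

in the sense of distributions. Here the $A_\beta$ are fields and $c\in L^1$ has integral zero. For $k=0$, only $c$ remains. For $k=1$, there is an explicit parameterization.

**Proposition 4 (First-order flows).** *Let $k=1$. A field $N$ is a flow control variate if and only if, almost everywhere,*

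$$
N(x,y,\xi)=c(x)+\nabla_x\cdot A(x,y)+\partial_yA(x,y)\cdot\xi. \tag{9}
$$

*Here $c\in L^1$ has integral zero, and $A$ and its weak derivatives $\nabla_x\cdot A$ and $\partial_yA$ are fields.*

*Proof.* See App. B.2. ∎

Suppose that $n=k=1$ and that $q$ is a density. By Lemma 7, the estimator is unbiased exactly when $qE-\dot p\,y$ has the form (9). It must therefore be affine in $\nabla\phi$, although it may be nonlinear in $\phi$.

For the product form, comparing coefficients gives $\partial_yA=qv$ and $q\psi=\dot p+\nabla\cdot(qv)$. This is (1) with $pu=qv$. In this case (A1) holds as soon as the expectation exists for $\phi=1$, $\sin x^r$ and $\cos x^r$. Thus the theorem of Parmas and Sugiyama is recovered without a continuity or decay assumption.

**Several samples:** Under (A3), each control variate can be made to act on one sample at a time. Write $w_{-i}=(w_j)_{j\ne i}$. We say that $L$ has *leave-one-out form* if, almost everywhere,

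$$
L=\frac1n\sum_{i=1}^n\Big[\dot p(x_i)\,y_i+N(w_i;w_{-i})\Big]\prod_{j\ne i}\rho(x_j), \tag{10}
$$

where $N$ is a Borel function with the following properties:

- It is symmetric in its last $n-1$ arguments.
- For almost every $w_{-1}$, the function $N(\cdot\,;w_{-1})$ is a flow control variate.
- For every $R$, the function $N(w_1;w_{-1})/\rho(x_1)$ is square integrable for $\rho^{\otimes n}\,\mathrm d\mathbf x\,\mathrm d\mathbf z$ on $\{\mathbf z\in B_R^n\}$.

**Theorem 5 (Leave-one-out flows are complete exactly when $d\ge4k$).** *Under (A3), $L$ has leave-one-out form if and only if the estimator is decoupled. Consequently:*

*(a) Suppose that $\rho$ is bounded and $d\ge4k$, or that (A2) or (A2′) holds. Then $E$ is unbiased if and only if $L$ has leave-one-out form.*

*(b) Suppose that $\rho$ is continuous, $d<4k$ and $n\ge2$. Then some estimator satisfying (A3) is unbiased for every $\phi$, yet has neither leave-one-out form nor the flow form of Thm. 3.*

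*Proof.* The first claim is proved in App. B.3. Part (a) follows from (4) and Thm. 1. Part (b) follows from Thms. 2(a) and 3. ∎

Substituting (9) into (10) gives (2).

## 5 BENEFIT OF THE LARGER CHARACTERIZATION

Two examples show what the results add to the product form.

**Case study 1 (A separate minibatch for each sample).** *Fix a coupling and an unbiased estimator that is continuous in the data. Evaluate sample $i$ on its own minibatch loss $\phi_i$. The $\phi_i$ are i.i.d. draws from a finite subset of $\Phi$, independent of the batch.*

For a nonlinear estimator, one might expect this noise to cause a bias. By exchangeability of the $\phi_i$, the expectation of the estimator is $\mathbb E J(\boldsymbol\phi)$. Under the assumptions of Thm. 1, this equals $\ell(\mathbb E\phi_1)$, so there is no bias. In contrast, the estimators of Thm. 2 acquire the bias $\int\eta^2\operatorname{Var}(\phi_1(x))\,\mathrm dx$.

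**Case study 2 (Zero variance from a nonlinear flow).** *Let $d=n=k=1$, and let $p=q$ be the standard normal density, with $\theta$ its mean. Consider the integrands $f_1=\sin x$, $f_2=3$ and $f_3=6+\cos x$.*

Choose $b\in C_c^\infty(-1,1)$ with $b(0)=1$, and put

$$
A(x,y)=\sum_{r=1}^3b\big(y-f_r(x)\big)\int_{-\infty}^x\big(\ell(f_r)\,p-\dot p\,f_r\big)\,\mathrm dt.
$$

The integrals decay at a Gaussian rate at both ends. Hence $\big[\dot p\phi+\frac{\mathrm d}{\mathrm dx}A(x,\phi(x))\big]/p$ is unbiased for every $\phi$. At $\phi=f_r$, only the $r$-th summand survives, and the estimator is the constant $\ell(f_r)$.

No unbiased product-form estimator has zero variance at all three integrands, whatever sampling density it uses. Zero variance at $f_2$ forces $\psi=0$ almost surely. Since $\ell(f_3)=0$, zero variance at $f_3$ then forces $v=0$. This contradicts $\ell(f_1)=e^{-1/2}$.

## 6 CONCLUSIONS

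The probability flow description extends to nonlinear estimators, higher derivatives, and coupled or adaptive batches. The added freedom is that flows and baselines may depend on the observed data. Under (A3) with bounded $\rho$ and $d\ge4k$, a search over leave-one-out flows covers every unbiased estimator up to symmetrization.

Within the class (A1), any unbiased estimator outside the flow description must violate both (A2) and (A2′). We have shown that such estimators exist, but we have not classified them. We have also not addressed which flow minimizes the variance.

# Supplementary Materials

## A Derivations for the decoupling theory

### A.1 Proof of Theorem 1

Fix $\omega\in C_c^\infty((-1,1)^d)$ with $\sum_{a\in\mathbb Z^d}\omega(x-a)=1$. For $\epsilon\in\{1,\frac12,\frac13,\dots\}$, put $\omega_{\epsilon,a}(x)=\omega(x/\epsilon-a)$.

Fine partitions of unity are a standard tool for removing singular sets in linear problems (Harvey and Polking, 1970). Step 2 below combines them with a subdivision in amplitude, because $L$ is nonlinear and has no growth bound in $\mathbf z$.

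**Lemma 6.** *Assume the hypotheses of Thm. 1. Let $\Phi_0\subset\Phi$ be an algebra over $\mathbb Q$ that contains $1$ and all $\omega_{\epsilon,a}$, and let $\zeta\in\Phi$. If $J(\psi)=\ell(\psi)$ for all $\psi\in\zeta+\Phi_0$, then (6) holds for all tuples with entries in $\zeta+\Phi_0$.*

*Proof.* Throughout, base functions lie in $\zeta+\Phi_0$ and increments $h_i$ lie in $\Phi_0$. Define the mixed differences

$$
D_S(\boldsymbol\phi;h)=\sum_{T\subset S}(-1)^{|S\setminus T|}J(\boldsymbol\phi+h_T),
$$

where $h_T$ has entry $h_i$ for $i\in T$ and $0$ elsewhere. The integrand of $D_S$ vanishes unless $x_i\in\operatorname{supp}h_i$ for all $i\in S$. So, for $i\in S$, the value of $D_S$ depends on $\phi_i$ only near $\operatorname{supp}h_i$.

We show that $D_S=0$ for $|S|\ge2$, by downward induction on $s=|S|$. By symmetry we may take $S=[s]$. Assume that all differences of order greater than $s$ vanish, which is vacuous for $s=n$. Then $D_{[s]}$ does not depend on $\phi_{s+1},\dots,\phi_n$.

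**Step 1: disjoint supports.** Let $h_1,\dots,h_s$ have pairwise disjoint compact supports. At each point, at most one $jh_a$ is nonzero. Hence, for any function $f$ on $Z$ and any $T\subset[s]$,

$$
f\Big(j\psi+\sum_{a\in T}jh_a\Big)=f(j\psi)+\sum_{a\in T}\big[f(j\psi+jh_a)-f(j\psi)\big].
$$

Applying this in each argument of $L$ gives

$$
J\Big(\psi+\sum_{a\in T}h_a\Big)=\sum_{U\subset[n]}\ \sum_{\sigma:U\to T}D_U\big(\psi;(h_{\sigma(i)})_{i\in U}\big).
$$

Take the alternating sum over $T\subset[s]$. Only the maps $\sigma$ onto $[s]$ remain. Those with $|U|>s$ contribute zero by induction, and the bijections contribute equally by symmetry. Therefore

$$
\frac{n!}{(n-s)!}\,D_{[s]}(\psi;h)=\sum_{T\subset[s]}(-1)^{s-|T|}\,\ell\Big(\psi+\sum_{a\in T}h_a\Big). \tag{11}
$$

For $s\ge2$ the right side is zero, since $\ell$ is linear.

Now let $\boldsymbol\phi$ be any base tuple. For small $\epsilon$, there are finite sums $\eta_i$ of the $\omega_{\epsilon,a}$ that equal $1$ near $\operatorname{supp}h_i$ and $0$ near the other supports. The function $\psi=\zeta+\sum_{i\le s}\eta_i(\phi_i-\zeta)$ agrees with $\phi_i$ near $\operatorname{supp}h_i$. Thus $D_{[s]}(\boldsymbol\phi;h)=D_{[s]}(\psi;h)=0$.

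**Step 2: overlapping supports.** For a set $G$ of pairs in $[s]$, consider the following statement:

> $D_{[s]}(\boldsymbol\phi;h)=0$ for all base tuples and all compactly supported increments such that $h_i$ and $h_j$ have disjoint supports whenever $\{i,j\}\in G$.

Step 1 proves it when $G$ contains all pairs. We show that any one pair can be deleted from $G$. After relabeling, this pair is $\{1,2\}$.

Let $h$ satisfy the remaining disjointness conditions, and let $P$ be a positive integer. For $i=1,2$, pass from $\phi_i$ to $\phi_i+h_i$ in $P$ rounds. In each round, add the finitely many nonzero pieces $\omega_{\epsilon,a}h_i/P$ one at a time. Every intermediate function has the form

$$
\phi_i+\frac rP\,h_i+\frac1P\Big(\sum_{a\in I}\omega_{\epsilon,a}\Big)h_i,\qquad 0\le r<P,\quad I\subset\mathbb Z^d\text{ finite}.
$$

If $P=\epsilon^{-l}$, its derivatives up to order $l$ are bounded uniformly in $\epsilon$, $r$ and $I$.

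Telescope in the first two arguments. This writes $D_{[s]}(\boldsymbol\phi;h)$ as a sum, over $P^2$ pairs of rounds and over pairs $(a,b)$, of terms

$$
D_{[s]}\big(\psi_1,\psi_2,\phi_3,\dots,\phi_n;\ g_1,g_2,h_3,\dots,h_s\big),\qquad g_1=\frac{\omega_{\epsilon,a}h_1}P,\quad g_2=\frac{\omega_{\epsilon,b}h_2}P, \tag{12}
$$

where $\psi_1$ and $\psi_2$ are intermediate functions.

If $\omega_{\epsilon,a}$ and $\omega_{\epsilon,b}$ have disjoint supports, then (12) vanishes by the statement for $G$. For the other pairs, its integrand is supported in

$$U_{ab}=\{x_1\in\operatorname{supp}\omega_{\epsilon,a},\ x_2\in\operatorname{supp}\omega_{\epsilon,b}\}.$$

These sets lie in $\Delta_{4\sqrt d\,\epsilon}$, and each point belongs to at most $4^d$ of them.

*Under (A2),* take $P=\epsilon^{-k}$. All the data that occur lie in $B_R^n$, with $R$ independent of $\epsilon$. So (12) is at most $2^s\int_{U_{ab}}M_R\,\mathrm d\lambda$ in absolute value. Summing gives

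$$
|D_{[s]}(\boldsymbol\phi;h)|\le2^s4^d\,\epsilon^{-2k}\int_{\Delta_{4\sqrt d\epsilon}}M_R\,\mathrm d\lambda\longrightarrow0 .
$$

*Under (A2′),* take $P=\epsilon^{-2k}$. The term (12) is a signed sum of $2^{s-2}$ expressions

$$
\int_{[0,1]^2}\int\sum_{|\alpha|,|\beta|\le k}\big(\partial_{z_{1,\alpha}}\partial_{z_{2,\beta}}L\big)[\psi_1+t_1g_1,\psi_2+t_2g_2,\dots]\ \partial^\alpha g_1(x_1)\,\partial^\beta g_2(x_2)\,\mathrm d\mathbf x\,\mathrm dt.
$$

Integrate by parts in $x_1$ and $x_2$ to remove all derivatives from $g_1$ and $g_2$. The chain rule produces derivatives of $L$ of order at most $2k+2$. They are multiplied by polynomials in the derivatives of $\psi_i+t_ig_i$ of order at most $2k$, and these are uniformly bounded. Since $|g_i|\le C/P$, the term (12) is at most $CP^{-2}\int_{U_{ab}}M_R$ in absolute value. Summing gives

$$|D_{[s]}(\boldsymbol\phi;h)|\le C\int_{\Delta_{4\sqrt d\epsilon}}M_R\,\mathrm d\mathbf x\longrightarrow0.$$

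In both cases the pair can be deleted. Deleting all pairs shows that $D_{[s]}=0$ for compactly supported increments.

**Step 3: general increments.** Multiply each $h_i$ by $\sum_{|a|\le r}\omega_{1,a}$ and let $r\to\infty$. The data stay bounded, and at each $\mathbf x$ the integrand eventually equals its limit. By (A1) and dominated convergence, $D_{[s]}=0$ for all increments. This completes the induction.

Finally, $D_{\{1\}}$ does not depend on $\phi_2,\dots,\phi_n$. Eq. (11) with $s=1$, followed by the cutoff of Step 3, gives $D_{\{1\}}(\boldsymbol\phi;h)=\ell(h_1)/n$. Changing the entries of $(\zeta,\dots,\zeta)$ one at a time now yields

$$J(\boldsymbol\phi)=\ell(\zeta)+\frac1n\sum_i\ell(\phi_i-\zeta),$$

which is (6). ∎

**Unbiased implies decoupled:** Fix $\boldsymbol\phi\in\Phi^n$. Let $\Phi_0$ be the $\mathbb Q$-algebra generated by $1$, the $\phi_i$ and the $\omega_{\epsilon,a}$. It is countable, so the hypothesis of Lemma 6 holds for almost every $\zeta\in\mathcal T$. Hence (6) holds at $(\phi_1+\zeta,\dots,\phi_n+\zeta)$ for almost every $\zeta$.

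Apply this to every tuple $\boldsymbol\phi+\boldsymbol\zeta$ with $\boldsymbol\zeta\in\mathcal T^n$. The Borel set of perturbations in $\mathcal T^n$ at which (6) fails then meets each translate of the diagonal subspace in a null set. By Fubini's theorem, it is null.

**Decoupled implies unbiased:** Averaging (6) over perturbations gives $\int L^\delta[\phi]\,\mathrm d\lambda=\ell(\phi)$ for all $\phi$ and $\delta$.

Batches with two equal points can be ignored. Under (A2), each $M_R$ vanishes almost everywhere on them. Under (A2′), they form a null set. For almost every other batch, the choice of $\tau$ ensures that $\mathcal T$ is mapped onto $Z^n$. Moreover, $L^\delta(\mathbf x,\cdot)\to L(\mathbf x,\cdot)$ almost everywhere, by the Lebesgue differentiation theorem.

Fix $\phi$, and let $\delta\to0$ along a sequence. By Fubini's theorem, for almost every $\zeta$ we have $L^\delta[\phi+\zeta]\to L[\phi+\zeta]$ $\lambda$-almost everywhere. Dominated convergence gives $J(\phi+\zeta)=\ell(\phi+\zeta)$. ∎

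### A.2 Proof of Theorem 2

We use Sobolev's averaged Taylor formula (Brenner and Scott, 2008, Ch. 4). For smooth $f$, expanding $t\mapsto f(tu)$ about $t=1$ gives

$$
f(0)=\sum_{|\gamma|<2k}\frac{(-u)^\gamma}{\gamma!}\partial^\gamma f(u)+2k\sum_{|\gamma|=2k}\frac{(-u)^\gamma}{\gamma!}\int_0^1t^{2k-1}\partial^\gamma f(tu)\,\mathrm dt.
$$

Average over $u$ with respect to the uniform density $\vartheta$ on $\{1\le|u|\le2\}$. After a change of variables in the last term,

$$
f(0)=\sum_{|\gamma|\le2k}\int G_\gamma(u)\,\partial^\gamma f(u)\,\mathrm du, \tag{13}
$$

where

$$
G_\gamma(u)=\frac{(-u)^\gamma}{\gamma!}\times
\begin{cases}\vartheta(u),&|\gamma|<2k,\\[2pt] 2k\int_0^1t^{-1-d}\,\vartheta(u/t)\,\mathrm dt,&|\gamma|=2k.\end{cases}
$$

Only $t\in[|u|/2,|u|]$ contributes to the last integral. Hence every $G_\gamma$ is supported in $\{|u|\le2\}$ and satisfies $|G_\gamma(u)|\le C|u|^{2k-d}$.

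Split each $\gamma$ as $\gamma'+\gamma''$ with $|\gamma'|,|\gamma''|\le k$. Write $g_i=\eta\phi_i$, and define

$$
\begin{aligned}
V[\phi_1,\phi_2]={}&\tfrac12\,\vartheta(x_2-x_1)\big(g_1(x_1)^2+g_2(x_2)^2\big)\\
&-\sum_{|\gamma|\le2k}(-1)^{|\gamma'|}G_\gamma(x_2-x_1)\,\partial^{\gamma'}g_1(x_1)\,\partial^{\gamma''}g_2(x_2).
\end{aligned}
$$

By Leibniz's rule, $V(w_1,w_2)$ is a quadratic polynomial in $(z_1,z_2)$. It has compact support in $(x_1,x_2)$, and on $B_R^2$ it is bounded by $C_R|x_1-x_2|^{2k-d}$.

Apply (13) to $f(u)=\int g_1(x)g_2(x+u)\,\mathrm dx$. Integration by parts gives

$$\partial^\gamma f(u)=(-1)^{|\gamma'|}\int\partial^{\gamma'}g_1(x)\,\partial^{\gamma''}g_2(x+u)\,\mathrm dx.$$

Therefore

$$
\iint V[\phi_1,\phi_2]=\frac12\int(g_1^2+g_2^2)-\int g_1g_2=\frac12\int\eta^2(\phi_1-\phi_2)^2. \tag{14}
$$

For (a), take

$$E=\frac1n\sum_i\frac{\dot p(x_i)\,y_i}{\rho(x_i)}+\frac{V(w_1,w_2)}{\rho(x_1)\rho(x_2)}.$$

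Eq. (14) gives (7). The density $\rho$ is bounded below on compact sets, and $|u|^{2k-d}$ is locally square integrable when $d<4k$. Thus (A3) holds.

For (b), define $E$ by

$$\rho(x_1)\rho(x_2)\,E=\dot p(x_1)\,y_1\,\vartheta(x_2-x_1)+V.$$

Again (7) and (A1) hold. The first term vanishes when $|x_1-x_2|<1$. So for $\epsilon<1$, the bound on $V$ gives

$$\int_{\Delta_\epsilon}M_R\le C_R\int_{|u|\le\epsilon}|u|^{2k-d}\,\mathrm du=O(\epsilon^{2k}).\qquad∎$$

## B Characterizing the space of decoupled estimators

### B.1 Construction of the flows

We use the following result of Costabel and McIntosh (2010, Cor. 3.4, for 1-forms and $s=-1$). Let $m\in C_c^\infty(Z)$ have integral $1$, and let $R$ be large enough that $\operatorname{supp}m\subset B_R$. For each coordinate $\gamma$ of $Z$, the regularized Poincaré operator

$$
\mathcal R_\gamma f(z)=\int m(a)\,(z-a)_\gamma\int_0^1f\big(a+t(z-a)\big)\,\mathrm dt\,\mathrm da
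$$

extends to a bounded map $H^{-1}(B_R)\to L^2(B_R)$.

**Lemma 7.** *For a field $F$ and $g\in L^1(\mathbb R^d)$, the following are equivalent:*

*(a) $\int F[\boldsymbol\phi]\,\mathrm d\lambda=\sum_i\int g\phi_i$ for almost every tuple.*

*(b) $\int F^\delta[\boldsymbol\phi]\,\mathrm d\lambda=\sum_i\int g\phi_i$ for every tuple and every $\delta>0$.*

*(c) $F$ has flow form with source $g$.*

*Proof.* **(c) implies (a).** By (5), all the $A_{S,\beta}[\boldsymbol\phi]$ are integrable for almost every tuple. In (8), use the test function $\chi(x_S/r)$, where $\chi=1$ near the origin, and let $r\to\infty$. The terms with $\beta\ne0$ tend to zero. Summing over $S$ gives (a).

**(a) implies (b).** Average over perturbations, using (5) and $\mathbb E_\zeta\zeta=0$.

**(b) implies (c).** For functions on $Z$, define

$$
K_*f=\int f\,m\,\mathrm dz,\qquad K_\beta f=\sum_{\alpha\ge\beta,\ |\alpha|\le k}\binom\alpha\beta\,\mathcal R_{\alpha-\beta}\big(\partial_{z_\alpha}f\big).
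$$

These operators are bounded on $L^2(B_R)$ for all large $R$. For smooth $f$, their values on $B_R$ depend only on $f|_{B_R}$. By density, they are therefore consistent as $R$ varies. The fundamental theorem of calculus gives $K_0+K_*=\mathrm{Id}$.

For smooth $f$, Leibniz's rule and the fact that $j\zeta(x)$ has density $m$ give

$$
\sum_{|\beta|\le k}\partial^\beta\chi(x)\,(K_\beta f)(j\phi(x))=\mathbb E_\zeta\int_0^1\frac{\partial}{\partial s}\Big|_{s=0}f\Big(j\big(\zeta+(t+s\chi)(\phi-\zeta)\big)(x)\Big)\,\mathrm dt. \tag{15}
$$

With a superscript $(i)$ denoting action on $z_i$, set

$$
A_{S,\beta}=\prod_{i\in S}K^{(i)}_{\beta_i}\prod_{i\notin S}K_*^{(i)}\,F .
$$

Tensor products of bounded operators on $L^2$ are bounded. Hence these functions have Borel versions that depend only on $(\mathbf x,z_S)$, and $\|A_{S,\beta}\|_R\le C_R\|F\|_R$ for large $R$. Expanding $\prod_i(K_0^{(i)}+K_*^{(i)})$ gives $F=\sum_SA_{S,0}$, the usual ANOVA decomposition in $\mathbf z$.

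To prove (8), first replace $F$ by $F^\delta$ and take $\chi=\prod_{i\in S}\chi_i(x_i)$. Put

$$\psi_i=\zeta_i+(t_i+s_i\chi_i)(\phi_i-\zeta_i)\quad(i\in S),\qquad\psi_i=\zeta_i\quad(i\notin S).$$

Applying (15) in each argument in $S$, the left side of (8) equals

$$
\mathbb E_\zeta\int_{[0,1]^S}\Big(\prod_{i\in S}\frac\partial{\partial s_i}\Big)\Big|_{s=0}\int F^\delta[\boldsymbol\psi]\,\mathrm d\lambda\ \mathrm dt .
$$

By (b), the inner integral is $\sum_i\int g\psi_i$. If $|S|\ge2$, its mixed derivative is zero. If $S=\{i\}$, we obtain $\mathbb E_\zeta\int g\chi_i(\phi_i-\zeta_i)=\int g\chi_i\phi_i$. If $S=\emptyset$, we obtain $\sum_i\mathbb E_\zeta\int g\zeta_i=0$. This proves (8) for $F^\delta$.

As $\delta\to0$, the fields built from $F^\delta$ converge to $A_{S,\beta}$ in every $\|\cdot\|_R$. By (5), for each product test function, (8) then holds for almost every tuple. Finally, choose a countable family of product test functions whose span is dense in $C_c^\infty$ for the $C^{nk}$ norm. For almost every tuple, both sides of (8) are continuous in that norm. So (8) holds for all $\chi$ simultaneously. ∎

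### B.2 Proof of Proposition 4

Let $N$ be a flow control variate. By Lemma 7, $\int N^\delta[\phi]\,\mathrm dx=0$ for all $\phi\in\Phi$.

Fix $\chi\in C_c^\infty$ and $e\in\mathbb R^d$. Take the second variations of this identity in the two directions

$$r^{-1}\chi(x)\cos(r\,e\cdot x),\qquad r^{-1}\chi(x)\sin(r\,e\cdot x).$$

Adding them and letting $r\to\infty$ gives

$$\int\chi^2\,e^{\mathsf T}(\nabla_\xi^2N^\delta)[\phi]\,e\ \mathrm dx=0.$$

Thus $(\nabla_\xi^2N^\delta)[\phi]=0$ almost everywhere. Let $\phi$ range over a countable dense subset of $\mathcal T$. The values $j\phi(x)$ are then dense in $Z$ at each $x$. So, for almost every $x$,

$$N^\delta=a_\delta(x,y)+b_\delta(x,y)\cdot\xi .$$

At the constant function $\phi\equiv y$, the identity and its first variation give

$$
\int a_\delta(x,y)\,\mathrm dx=0,\qquad\partial_ya_\delta=\nabla_x\cdot b_\delta\quad\text{weakly}. \tag{16}
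$$

The coefficients of an affine function of $\xi$ are its integrals against fixed bounded functions on the unit ball. Hence $a_\delta$ and $b_\delta$ converge in every $\|\cdot\|_R$ to fields $a$ and $b$, and $N=a+b\cdot\xi$ almost everywhere. Define

$$
c(x)=\int_0^1a(x,s)\,\mathrm ds,\qquad A(x,y)=\int_0^1\!\int_s^yb(x,t)\,\mathrm dt\,\mathrm ds .
$$

Then $\partial_yA=b$. Integrating (16) in $y$ and letting $\delta\to0$ gives $\int c=0$ and $a=c+\nabla_x\cdot A$. This proves (9).

Conversely, suppose (9) holds. By (5), we may take its right side as the version of $N$. Fix $\phi$. The chain rule for distributions under the diffeomorphism $(x,s)\mapsto(x,\phi(x)+s)$ gives

$$N[\phi+s](x)-c(x)=\nabla_x\cdot\big(A(x,\phi(x)+s)\big).$$

Both the left side and $A(x,\phi(x)+s)$ are integrable over $\mathbb R^d\times I$ for bounded intervals $I$. Test against $\chi(x/r)h(s)$, where $h\in C_c^\infty(\mathbb R)$ and $\chi=1$ near the origin, and let $r\to\infty$. This shows that $\int N[\phi+s]\,\mathrm dx=0$ for almost every $s$. Since $\mathcal T$ contains the constants, Fubini's theorem gives Lemma 7(a) with $g=0$. ∎

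### B.3 The leave-one-out form

Assume (A3), and suppose that the estimator is decoupled. Put

$$
F=\frac L{\rho^{\otimes n}}-\frac1n\sum_i\frac{\dot p(x_i)\,y_i}{\rho(x_i)},\qquad a_R=\int_{B_R^n}\int F^2\rho^{\otimes n}\,\mathrm d\mathbf x\,\mathrm d\mathbf z<\infty .
$$

For $R=1,2,\dots$, set $\nu(z)=2^{-R}/(1+a_R)$ on $B_R\setminus B_{R-1}$. Let

$$H=L^2\big(\rho(x)\nu(z)\,\mathrm dx\,\mathrm dz\big).$$

On $B_R^n\setminus B_{R-1}^n$ we have $\nu^{\otimes n}\le2^{-R}/(1+a_R)$. Hence $F\in H^{\otimes n}$.

The functions

$$e_{\phi,\delta}(x,z)=m_\delta(z-j\phi(x))/\nu(z),\qquad\phi\in\Phi,\ \delta>0,$$

are bounded and have bounded support in $z$, so they belong to $H$. For $f\in H$, the product $\rho f$ is a one-sample field, and

$$\langle f,e_{\phi,\delta}\rangle=\int(\rho f)^\delta[\phi]\,\mathrm dx.$$

Let $\Pi$ be the orthogonal projection onto the closed span of the $e_{\phi,\delta}$. By Lemma 7,

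$$
\Pi f=0\iff\rho f\text{ is a flow control variate}. \tag{17}
$$

For any $\phi_i$ and $\delta_i$, decoupling gives

$$
\Big\langle F,\bigotimes_ie_{\phi_i,\delta_i}\Big\rangle=\mathbb E_\zeta\Big[J\big((\phi_i+\delta_i\zeta_i)_i\big)-\frac1n\sum_i\ell(\phi_i+\delta_i\zeta_i)\Big]=0 .
$$

Thus $\Pi_1\cdots\Pi_nF=0$, where $\Pi_i$ acts on $w_i$. Telescoping gives

$$
F=\sum_{i=1}^nF_i,\qquad F_i=(\mathrm{Id}-\Pi_i)\,\Pi_1\cdots\Pi_{i-1}F,\qquad\Pi_iF_i=0.
$$

In each $F_i$, move the $i$-th argument to the first position and average over the orderings of the other arguments. Let $f\in H^{\otimes n}$ be the sum of the resulting functions. Then $\Pi_1f=0$. Since $F$ is symmetric,

$$F=\frac1n\sum_if(w_i;w_{-i}).$$

The space $H$ is separable, so $\Pi f(\cdot\,;w_{-1})=0$ for almost every $w_{-1}$. By (17), the slices of $N=\rho(x_1)f$ are flow control variates. The weight $\nu$ is bounded below on each ball, which gives the required square integrability. This proves (10).

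Conversely, suppose (10) holds. Integrate it against $\prod_im_\delta(z_i-j\phi_i(x_i))$. Square integrability justifies Fubini's theorem. The $i$-th control variate vanishes on integrating over $w_i$, by Lemma 7(b). Hence

$$\int L^\delta[\boldsymbol\phi]\,\mathrm d\mathbf x=\frac1n\sum_i\ell(\phi_i)$$

for all $\boldsymbol\phi$ and $\delta$. By Lemma 7, the estimator is decoupled. ∎
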